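\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}

\title{Omnipredicting Conjunctions and Learning DNF\\ in Time $2^{O(n^{0.293})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{omnipredictor} is a single predictor that competes with a class of comparators on many losses at once. Efficient constructions are known for linear comparators and convex matching losses \cite{HTY25}. For losses such as classification error the bottleneck is agnostic learning, which is slow even when the comparators are conjunctions over $\cube$: the fastest known algorithm takes time $2^{\tO(n^{1/3})}$ \cite{DKR25}. The same bound has stood since 2001 for distribution-free PAC learning of DNF formulas \cite{KS04}.

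We improve the exponent for both problems. For every constant $\alpha>1-1/\sqrt2\approx0.2929$ and every distribution, we learn in time $(1/\eps)^{O(n^\alpha)}$ a predictor that is $\eps$-multicalibrated with respect to all $3^n$ conjunctions. Consequently, time $2^{O(n^{0.293})}$ suffices to omnipredict conjunctions and decision lists for all bounded losses, to learn these classes agnostically, and to PAC learn polynomial-size DNF from random examples.

No feature map chosen in advance can beat the exponent $1/3$ for DNF \cite{RS10}. Our features come from an inclusion--exclusion expansion adapted to the data, which sets aside the coordinates that are positively correlated with the current monomial. These coordinates form a much sparser instance, on which we recurse.
\end{abstract}

\tableofcontents

\section{Introduction}

A model trained for one loss may have to be retrained when the loss changes. \emph{Omniprediction} \cite{GKRSW22} asks for a model that is trained once. Given samples from a distribution $\calD$ over pairs $(x,y)$ with $y\in\{0,1\}$, the goal is a $[0,1]$-valued predictor $p$ such that
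\begin{equation}\label{eq:omni}
\E_\calD[\ell(\kappa_\ell(p(x)),y)]\le \E_\calD[\ell(c(x),y)]+\eps
\end{equation}
for every loss $\ell$ and every comparator $c$ in prescribed families. Here $\kappa_\ell$ is a fixed rule that turns a probability into the best action for $\ell$.

The general constructions of omnipredictors call a weak agnostic learner, and inherit its running time. Hu, Tian, and Yang \cite{HTY25} argued for end-to-end algorithms for concrete models, and gave one for single-index models (SIMs) $x\mapsto\sigma(w\cdot x)$. Their losses are the convex matching losses, for which a gradient can stand in for the agnostic learner. Classification error and the squared error of a SIM are outside this family. To cover them, one has to speed up agnostic learning itself.

\paragraph{Omniprediction for conjunctions.}
The simplest SIM with a threshold link is a conjunction of Boolean literals. Conjunctions also describe the intersectional groups that motivate multicalibration and subgroup fairness \cite{HKRR18,KNRW18}. Learning them agnostically is one of the original problems of \cite{KSS94}. Polynomial regression solves it in time $2^{\tO(\sqrt n)}$ \cite{KKMS08}, and Diakonikolas, Kane, and Ren \cite{DKR25} recently improved this to $2^{\tO(n^{1/3})}$.
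\begin{equation}\label{eq:q1}
\textit{Can conjunctions be omnipredicted for all bounded losses in time $2^{n^{1/3-\Omega(1)}}$?}
\end{equation}

\paragraph{Learning DNF.}
A positive answer at inverse-polynomial accuracy has a well-known consequence. An agnostic learner for conjunctions yields a PAC learner for formulas in disjunctive normal form (DNF) \cite{KSS94}, a problem posed by Valiant \cite{Val84}. To our knowledge, the fastest distribution-free algorithm for polynomial-size DNF is still that of Klivans and Servedio \cite{KS04}, which runs in time $2^{\tO(n^{1/3})}$. It learns a halfspace over low-degree monomials. Razborov and Sherstov \cite{RS10} proved that every fixed set of features over which these formulas become halfspaces has size $2^{\Omega(n^{1/3})}$.
\begin{equation}\label{eq:q2}
\textit{Can polynomial-size DNF be PAC learned under every distribution in time $2^{n^{1/3-\Omega(1)}}$?}
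\end{equation}

\subsection{Our results}

We answer \eqref{eq:q1} and \eqref{eq:q2} affirmatively. Throughout, $\alpha$ is an arbitrary constant with
\[
\alpha>1-\frac1{\sqrt2}=0.29289\ldots
\]
Our algorithms use only random examples and make no assumption on the distribution of $x\in\cube$. The running times also bound the number of examples and the size of the hypothesis.

\paragraph{Multicalibration and omniprediction.}
All of our applications follow from one theorem.

\begin{theorem}[Informal, see Theorem~\ref{thm:mc}]
A predictor that is $\eps$-multicalibrated with respect to all conjunctions can be learned in time $(1/\eps)^{O(n^\alpha)}$.
\end{theorem}

The exponent is only logarithmic in $1/\eps$. We can therefore ask for inverse-polynomial accuracy and handle comparators built from many conjunctions.

\begin{corollary}[Informal, see Corollary~\ref{cor:omni}]
In time $(s/\eps)^{O(n^\alpha)}$ one can learn a predictor satisfying \eqref{eq:omni} for all $[0,1]$-valued losses and all decision trees with at most $s$ leaves. In particular, conjunctions, disjunctions and decision lists are agnostically learnable to excess error $1/\poly(n)$ in time $2^{O(n^{0.293})}$.
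\end{corollary}

\paragraph{DNF formulas.}
When the labels come from a DNF, thresholding the same predictor recovers them.

\begin{corollary}[Informal, see Corollary~\ref{cor:dnf}]
DNF formulas with $s$ terms are PAC learnable to error $\eps$, under every distribution, in time $(s/\eps)^{O(n^\alpha)}$. For $s/\eps\le\poly(n)$, time $2^{O(n^{0.293})}$ suffices.
\end{corollary}

\paragraph{Single-index models.}
For SIMs with nonnegative weights and saturating links, we obtain a guarantee that includes the squared loss and does not depend on the norm of the weights.

\begin{corollary}[Informal, see Corollary~\ref{cor:sim}]
In time $2^{O(n^\alpha/\eps)}$ one can learn a predictor satisfying \eqref{eq:omni} for all bounded Lipschitz losses and all comparators $\sigma(w\cdot x)$, where $w\in\R^n_{\ge0}$ is arbitrary and $\sigma(t)$ is a Lipschitz function of $e^{-t}$.
\end{corollary}

\subsection{Overview of approach}\label{ssec:overview}

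After adding negated copies of the variables, every conjunction has the form $Z_T(x)=\prod_{j\in T}(1-x_j)$. By boosting, it suffices to solve the following problem. We are given a sample whose labels correlate with an unknown $Z_T$, and must find a circuit of size $2^C$ with correlation at least $2^{-C}$. With time $2^{O(C)}$ we may guess $C$ bits about $T$, or pass to a $2^{-C}$ fraction of the sample. We omit logarithmic factors in this overview.

\paragraph{The exponent $1/3$.}
An example satisfying $Z_T$ shows that its nonzero coordinates lie outside $T$. After guessing $C$ such examples and deleting their coordinates, we may assume that every example has at most $t=n/C$ ones. On these inputs $Z_T$ is close to a polynomial of degree $\sqrt t$. Setting $C=\sqrt t$ gives $C=n^{1/3}$. This is the argument of \cite{DKR25}. We improve its second half.

\paragraph{A sieve for dependent coordinates.}
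Let $\mu$ be the expected number of ones of $x$ inside $T$. If the coordinates were independent, the expansion of $Z_T$ by inclusion--exclusion could be cut off after $O(\mu)$ levels. Positive correlations prevent this, because conditioning on a monomial $x^\tau$ can make other coordinates much more likely. Let $\Gamma(\tau)$ be the set of coordinates whose probability more than doubles. When our expansion reaches $x^\tau$, it expands only the coordinates outside $\Gamma(\tau)$ and defers the others. It then converges essentially as fast as in the independent case, and its terms are $\pm x^\tau Z_M$ with $M\subseteq\Gamma(\tau)$. The set $M$ is unknown, but $\Gamma(\tau)$ can be computed from the sample.

\paragraph{Making the deferred instance sparse.}
Let $\lambda=t/C$. We split the sample into about $2^C$ cells, so that in a typical relevant cell $\mu\lesssim\lambda$, and an example with $x^\tau=1$ has at most about $\lambda|\tau|$ ones in $\Gamma(\tau)$. The second property comes from an entropy argument. Running the sieve to depth $\lambda$ would gain nothing. We therefore first use a Chebyshev polynomial to pass to a random $1/\sqrt\lambda$ fraction of the coordinates, at the price of lowering the correlation to $e^{-\sqrt\lambda}$. Now depth $\sqrt\lambda$ suffices, and the deferred instance has only $\lambda\cdot\sqrt\lambda/\sqrt\lambda=\lambda$ ones per example. We discard the rare examples with more. This step is possible because $\Gamma(\tau)$ is known, and a low-degree polynomial could not perform it.

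\paragraph{Recursion.}
A polynomial of degree $\lambda^{3/4}$ approximates the deferred conjunction to accuracy $e^{-\sqrt\lambda}$. Solving $C=(n/C^2)^{3/4}$ already gives $C=n^{3/10}$. Applying the reduction again to the deferred instance gives the exponents $5/17$, $17/58$, $29/99,\ldots$, which converge to $1-1/\sqrt2$.

\subsection{Related work}

\paragraph{Omniprediction.}
Multicalibration and its boosting algorithm are due to \cite{HKRR18}. The passage to omniprediction is due to \cite{GKRSW22,GHKRW23}, and is the argument behind the omnigap of \cite{HTY25}. We use both steps in their standard form. Later work has sharpened sample complexity \cite{OKK25}, treated multiclass labels \cite{HTY26}, and shown that a single linear score can omnipredict matching losses \cite{BHHJT26}. Our contribution is a faster weak learner.

\paragraph{Learning conjunctions and DNF.}
Algorithms for DNF with running time $2^{\tO(\sqrt n)}$ \cite{Bsh96,TT99} preceded \cite{KS04}. Polynomial time is impossible under an assumption on refuting random formulas \cite{DS16}. The work closest to ours is \cite{DKR25}, which learns disjunctions agnostically in time $2^{\tO(n^{1/3}\log(1/\eps))}$. By adapting to the distribution, it bypassed the $2^{\Omega(\sqrt n)}$ lower bound of \cite{KSh10} for approximation by fixed features. Distribution-dependent methods have also given subexponential learners for functions of halfspaces \cite{APS26}.

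\paragraph{Sources of the techniques.}
Section~\ref{ssec:warmup} reproduces the argument of \cite{DKR25}, whose sparsification step also appears in the set disjointness protocol of \cite{BFS86}. Quantum protocols for disjointness under product distributions are studied in \cite{BGK15}. They use a known distribution on both inputs, whereas a learner has no distribution on the target. Lemma~\ref{lem:poly} is the standard construction from approximate inclusion--exclusion \cite{LN90,KLS96}. The identity that we iterate is Buchstab's identity from sieve theory \cite{FI10}. Our partition into cells follows the pattern of entropy-based decompositions such as \cite{RT12,GPW17,Aus20}. To our knowledge, the deferral rule in Lemma~\ref{lem:sieve} and the reduction in Proposition~\ref{prop:reduce} are new.

\section{Preliminaries}

Section~\ref{ssec:notation} fixes notation, and Section~\ref{ssec:omni} relates omniprediction to multicalibration. Section~\ref{ssec:search} defines the search problem that occupies most of the paper. Section~\ref{ssec:poly} gives the polynomial that we use.

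\subsection{Notation}\label{ssec:notation}

We assume $n\ge2$ and write $[n]=\{1,\ldots,n\}$. The notation $\tO$ hides powers of $\log n$. Hidden constants and powers may depend on $\alpha$. For $x\in\cube$ and $T\subseteq[n]$, let
\[
|x|_T:=\sum_{j\in T}x_j,\qquad |x|:=|x|_{[n]},\qquad Z_T(x):=\ind[|x|_T=0],
\]
and let $x_T\in\cube$ be $x$ with the coordinates outside $T$ set to zero. For a sequence $\tau$ over $[n]$ of length $|\tau|$, let $x^\tau:=\prod_i x_{\tau_i}$. There are at most $n^q$ sequences of length less than $q$. For a univariate polynomial $Q$, we write $\|Q\|_1$ for the sum of the absolute values of its coefficients. Circuits are Boolean with fan-in two. The constant $1$ counts as a conjunction.

If $X$ is a sum of independent $[0,1]$-valued random variables, then $\E e^X\le e^{2\E X}$, and so
\begin{equation}\label{eq:chernoff}
\Pr[X>2\E X+z]\le e^{-z}.
\end{equation}

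\subsection{Omniprediction preliminaries}\label{ssec:omni}

\begin{definition}[Multicalibration]
A predictor $p:\cube\to[0,1]$ is \emph{$\eps$-multicalibrated} for $\calD$ if, for every conjunction $g$,
\[
\sum_{v\in\mathrm{range}(p)}\big|\E_\calD[(y-v)\,g(x)\,\ind[p(x)=v]]\big|\le\eps .
\]
\end{definition}

A \emph{loss} is a function $\ell:\Omega\times\{0,1\}\to[0,1]$ on some set $\Omega$ of actions. Let $\partial\ell(z):=\ell(z,1)-\ell(z,0)$, and let $\kappa_\ell(v)$ minimize $\ell(z,0)+v\,\partial\ell(z)$ over $z\in\Omega$. As usual, we assume that this minimum is attained. For $f:\cube\to\R$, let $\|f\|_\wedge$ be the least value of $\sum_i|b_i|$ over representations $f=\sum_ib_ig_i$ by conjunctions $g_i$.

\begin{lemma}[cf.\ \cite{GHKRW23}]\label{lem:omni}
If $p$ is $\eps$-multicalibrated, then for every loss $\ell$, every $c:\cube\to\Omega$ and every $f:\cube\to\R$,
\[
\E[\ell(\kappa_\ell(p(x)),y)]-\E[\ell(c(x),y)]\le\eps\,(1+\|f\|_\wedge)+\|f-\partial\ell\circ c\|_\infty .
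\]
\end{lemma}
\begin{proof}
We have $\ell(z,y)=\ell(z,0)+y\,\partial\ell(z)$. The definition of $\kappa_\ell$ therefore gives, pointwise,
\[
\ell(\kappa_\ell(p),y)-\ell(c,y)\le(y-p)\,\partial\ell(\kappa_\ell(p))-(y-p)\,\partial\ell(c).
\]
The first term on the right has mean at most $\eps$, by multicalibration with $g=1$. For the second, use $|y-p|\le1$ and $|\E[(y-p)f]|\le\eps\|f\|_\wedge$.
\end{proof}

\subsection{Correlation search}\label{ssec:search}

A \emph{sample} is a nonempty finite multiset $A$ of pairs $(x,r)\in\cube\times[-1,1]$. We write $\E_A$ and $\Pr_A$ for a uniform draw from $A$.

\begin{definition}[Instances]
Let $k,u\ge1$ be integers. A sample $A$ is a \emph{$k$-instance} if $|\E_A[r\,Z_T(x)]|\ge e^{-k}$ for some $T\subseteq[n]$. It is a \emph{$(k,u)$-instance} if, in addition, $|x|\le ku$ for all $(x,r)\in A$.
\end{definition}

Algorithms are given $k$ and $u$, but not $T$. We track all resources with one number.

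\begin{definition}[Cost]
Consider a randomized algorithm that runs in time $e^C\poly(|A|)$ on every sample $A$.
\begin{itemize}
\item It \emph{solves} a class of instances \emph{at cost $C$} if, for each $A$ in the class, with probability at least $e^{-C}$ it outputs a circuit $\phi$ of size at most $e^C$ with $|\E_A[r\,\phi(x)]|\ge e^{-C}$.
\item It \emph{reduces} one class to another \emph{at cost $C$} if, for each $A$ in the first class, with probability at least $e^{-C}$ it outputs a set $U\subseteq[n]$ and a circuit $\psi$ of size at most $e^C$, such that $\E_A\psi\ge e^{-C}$ and the sample $\{(x_U,r):(x,r)\in A,\ \psi(x)=1\}$ is in the second class.
\end{itemize}
\end{definition}

A reduction of cost $C_1$ followed by a solver of cost $C_2$ is a solver of cost $C_1+C_2+O(\log n)$. Indeed, if the solver returns $\phi$, then the correlation of $\psi(x)\phi(x_U)$ on $A$ is $\E_A\psi$ times the correlation of $\phi$ on the reduced sample.

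\subsection{Polynomial approximation}\label{ssec:poly}

\begin{lemma}\label{lem:poly}
Let $k,a\in[n]$ and $m=ka^2$. Let $Y\subseteq[1/m,1]$ have at most $k$ elements smaller than $1/(2a^2)$. There is a polynomial $Q$ with $Q(0)=1$ and $|Q|\le e^{-k}/8$ on $Y$, such that $\deg Q$ and $\ln\|Q\|_1$ are both $O(ka\log n)$.
\end{lemma}
\begin{proof}
Let $\xi=1/(2a^2)$, and let $\mathsf T$ be the Chebyshev polynomial of degree $2a$. It is bounded by $1$ on $[-1,1]$, and satisfies $\mathsf T(1+\xi)\ge1+4a^2\xi=3$ and $\|\mathsf T\|_1\le3^{2a}$. Hence $P(y):=\mathsf T(1+\xi-y)/\mathsf T(1+\xi)$ has $P(0)=1$, $|P|\le1/3$ on $[\xi,1]$, and $\|P\|_1\le9^{2a}$. Take
\[
Q(y):=P(y)^{\lceil k\ln(em)\rceil+2}\prod_{z\in Y,\ z<\xi}\Big(1-\frac yz\Big).
\]
There are at most $k$ linear factors. Each is bounded by $m$ on $[0,1]$ and has coefficient norm at most $m+1$. Thus $Q$ vanishes on the elements of $Y$ below $\xi$, and $|Q|\le m^k(em)^{-k}/9$ on the others.
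\end{proof}

\section{A Sieve for Dependent Coordinates}\label{sec:sieve}

For a sample $A$, define its marginals $p_j:=\E_Ax_j$ and write $p(R):=\sum_{j\in R}p_j$. For a sequence $\tau$, define the set of \emph{boosted} coordinates
\[
\Gamma_A(\tau):=\big\{j\in[n]:\ \E_A[x^\tau x_j]>2p_j\,\E_A[x^\tau]\big\}.
\]
Section~\ref{ssec:sieve} expands a conjunction into terms that involve only a monomial and its boosted coordinates. Section~\ref{ssec:stable} partitions a sparse sample so that most examples have few ones among the boosted coordinates.

\subsection{Inclusion--exclusion with deferral}\label{ssec:sieve}

\begin{lemma}[Sieve]\label{lem:sieve}
Let $A$ be any sample, $R\subseteq[n]$ and $q\ge1$. There are a set $\mathcal T$ of sequences of length less than $q$, and sets $M_\tau\subseteq R\cap\Gamma_A(\tau)$ for $\tau\in\mathcal T$, such that
\[
\E_A\Big|Z_R(x)-\sum_{\tau\in\mathcal T}(-1)^{|\tau|}x^\tau Z_{M_\tau}(x)\Big|\le2^{-q}e^{4p(R)} .
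\]
\end{lemma}
\begin{proof}
We build a tree of sequences, each carrying a set $R_\tau\subseteq R$. The root is the empty sequence and carries $R$. At a node $\tau$, split $R_\tau$ into a deferred part and a free part,
\[
M_\tau:=R_\tau\cap\Gamma_A(\tau),\qquad F_\tau:=R_\tau\setminus\Gamma_A(\tau).
\]
The children of $\tau$ are the sequences $\tau j$ with $j\in F_\tau$, and
\[
R_{\tau j}:=M_\tau\cup\{i\in F_\tau:i<j\}.
\]
A coordinate deferred at $\tau$ may become free again at a child.

Either $x$ vanishes on $F_\tau$, or it has a unique first nonzero coordinate there. Hence
\[
Z_{R_\tau}=Z_{M_\tau}-\sum_{j\in F_\tau}x_jZ_{R_{\tau j}}.
\]
Applying this identity at all nodes of depth less than $q$ gives
\[
Z_R=\sum_{|\tau|<q}(-1)^{|\tau|}x^\tau Z_{M_\tau}+(-1)^q\sum_{|\tau|=q}x^\tau Z_{R_\tau},
\]
where the sums run over nodes of the tree. It remains to bound $\sum_{|\tau|=q}\E_A[x^\tau]$.

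Give node $\tau$ the weight $\omega(\tau):=\E_A[x^\tau]\,e^{4p(R_\tau)}$. For $j\in F_\tau$ we have $\E_A[x^\tau x_j]\le2p_j\E_A[x^\tau]$. Comparing a lower Riemann sum with its integral,
\begin{align*}
\sum_{j\in F_\tau}\omega(\tau j)
&\le2\,\E_A[x^\tau]\,e^{4p(M_\tau)}\sum_{j\in F_\tau}p_j\,e^{4p(\{i\in F_\tau\,:\,i<j\})}\\
&\le2\,\E_A[x^\tau]\,e^{4p(M_\tau)}\int_0^{p(F_\tau)}e^{4z}\,\mathrm dz\ \le\ \frac{\omega(\tau)}2 .
\end{align*}
The root has weight $e^{4p(R)}$, so the total weight at depth $q$ is at most $2^{-q}e^{4p(R)}$. Since $\E_A[x^\tau]\le\omega(\tau)$, the claim follows.
\end{proof}

\subsection{Partition into stable cells}\label{ssec:stable}

\begin{definition}[Stability]
A sample $A$ is \emph{$(q,L,\eta)$-stable} if, for every sequence $\tau$ of length less than $q$,
\[
\Pr_A\big[x^\tau=1\text{ and }|x|_{\Gamma_A(\tau)}>L\big]\le\eta .
\]
\end{definition}

\begin{lemma}[Stable cells]\label{lem:stable}
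Suppose $|x|\le t$ throughout a sample $A$. Let $\lambda,q\ge1$ and $\eta\in(0,1/2]$, and put
\[
L:=6\lambda\ln(e/\eta),\qquad h:=1+(t+1)\ln(en)/\lambda .
\]
In time $\poly(|A|,n^q,e^h,1/\eta)$ one can find at most $e^h\ln(1/\eta)+1$ disjoint subsamples of $A$, called \emph{cells}, that cover all but an $\eta$ fraction of $A$. Each cell is $(q,L,\eta)$-stable, and is cut out of $A$ by a circuit of size $\poly(n,e^h,1/\eta)$.
\end{lemma}
\begin{proof}
For a subsample $G$ with marginals $p$, let $H(G):=\sum_jp_j\ln(e/p_j)$. The function $z\ln(e/z)$ is increasing on $[0,1]$, so the $j$th term is at most $(p_j+1/n)\ln(en)$. Thus $0\le H(G)\le(t+1)\ln(en)$. We claim that if $G$ is not stable, we can find $G'\subseteq G$, cut out by a circuit of size $\poly(n)$, with
\begin{equation}\label{eq:drop}
0<|G'|\le(1-\eta)|G|\qquad\text{and}\qquad H(G)-H(G')\ge\lambda\ln\frac{|G|}{|G'|}.
\end{equation}

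Find a violating $\tau$ by enumeration, and let $\Gamma=\Gamma_G(\tau)$. If $p(\Gamma)\le L/2$, let $G_1$ be the part of $G$ where $x^\tau=1$ and $|x|_\Gamma>L$. Otherwise, let $G_1$ be the part where $x^\tau=1$. In both cases $\pi:=|G_1|/|G|$ exceeds $\eta$, and the marginals $p'$ of $G_1$ satisfy
\[
p'(\Gamma)\ge\max\{L,\,2p(\Gamma)\}.
\]
In the second case this follows from the definition of $\Gamma$. Since $p(\Gamma)\ge\pi p'(\Gamma)$, we also have $\pi\le1/2$. Let $G_0=G\setminus G_1$, with marginals $p''$. Both $G_0$ and $G_1$ satisfy the first condition in \eqref{eq:drop}.

Let $\Delta(v,w):=v\ln(v/w)-v+w=\sup_z\{zv-(e^z-1)w\}$. Taking $z=0$ and $z=\ln2$ shows that $\Delta(v,w)\ge\max\{0,\,v\ln2-w\}$. Using $p=\pi p'+(1-\pi)p''$, we get
\begin{align*}
H(G)-\pi H(G_1)-(1-\pi)H(G_0)
&=\pi\sum_j\Delta(p'_j,p_j)+(1-\pi)\sum_j\Delta(p''_j,p_j)\\
&\ge\pi\big(p'(\Gamma)\ln2-p(\Gamma)\big)\ \ge\ \frac{\pi L}6\ \ge\ \lambda\pi\ln\frac e\pi\\
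&\ge\lambda\Big(\pi\ln\frac1\pi+(1-\pi)\ln\frac1{1-\pi}\Big).
\end{align*}
So one of $G_0,G_1$ also satisfies the second condition, which proves the claim.

Starting from any subsample, apply \eqref{eq:drop} until the current sample is stable. The inequalities telescope, so the resulting cell keeps at least an $e^{-h}$ fraction of the starting subsample. (The additive $1$ in $h$ absorbs an error of $1/|A|$ in each numerical comparison.) In particular, there are at most $h/\eta$ steps. Remove this cell and repeat on the remainder. After $\lceil e^h\ln(1/\eta)\rceil$ cells, at most an $\eta$ fraction of $A$ is left. A circuit decides membership in a cell by evaluating the tests for that cell and for all earlier cells.
\end{proof}

\section{Correlation Search for Conjunctions}\label{sec:search}

This section proves our main technical result.

\begin{theorem}\label{thm:search}
For every constant $\alpha>1-1/\sqrt2$ and every $k\ge1$, the class of $k$-instances can be solved at cost $O(kn^\alpha)$.
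\end{theorem}

Section~\ref{ssec:warmup} recovers the exponent $1/3$. Section~\ref{ssec:reduce} gives the new reduction, and Section~\ref{ssec:proof} iterates it. If $k>n$, then outputting $Z_{T'}$ for a uniformly random $T'\subseteq[n]$ already has cost $O(k)$. We therefore assume $k\le n$ whenever we construct a solver.

\subsection{Warmup: the exponent $1/3$}\label{ssec:warmup}

The next two lemmas restate the argument of \cite{DKR25} in our terms.

\begin{lemma}\label{lem:sparsify}
For $u\in[n]$, $k$-instances reduce to $(k+1,u)$-instances at cost $\tO(n/u+k)$.
\end{lemma}
\begin{proof}
Choose $s\in\{0,\ldots,n\}$ uniformly, draw $s$ examples from $A$, and let $U$ be the set of coordinates on which all of them vanish. Output $U$ and $\psi(x)=\ind[|x|_U\le ku]$.

For the analysis, fix $T$ with $|\E_A[rZ_T]|\ge e^{-k}$, and update $U$ after each draw, starting from $[n]$. Call $x$ \emph{heavy} if $Z_T(x)=1$ and $|x|_U>ku$. Drawing a heavy example preserves $T\subseteq U$ and removes more than $ku$ coordinates, so it can happen at most $n/(ku)$ times. With probability at least $(e^{-k}/2)^{n/(ku)}$, all draws are heavy until the fraction of heavy examples is at most $e^{-k}/2$. With probability $1/(n+1)$, we stop at exactly that time. Then $T\subseteq U$ and $|\E_A[r\psi Z_T]|\ge e^{-k}/2$. This quantity is a lower bound both on $\E_A\psi$ and on the absolute correlation of $Z_T$ in the reduced sample.
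\end{proof}

\begin{lemma}\label{lem:base}
For $u\in[n]$, $(k,u)$-instances can be solved at cost $\tO(k\sqrt u)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:poly} with $a=\lceil\sqrt u\rceil$ and $Y=\{1/m,2/m,\ldots,1\}$, and let $D=\deg Q$. Since $|x|_T\le ku\le m$, the polynomial $Q(|x|_T/m)$ is within $e^{-k}/8$ of $Z_T(x)$ throughout $A$. It is a linear combination of monomials of degree at most $D$, whose coefficients have total absolute value at most $\|Q\|_1n^D$. One of these monomials therefore has absolute correlation $e^{-\tO(k\sqrt u)}$. Output a uniformly random monomial of degree at most $D$.
\end{proof}

With $u=\lceil n^{2/3}\rceil$, the two lemmas together give cost $\tO(kn^{1/3})$.

\subsection{Reduction to a sparser instance}\label{ssec:reduce}

\begin{proposition}\label{prop:reduce}
Let $k,u,a\in[n]$. For an integer $k'=\tO(ka)$, $(k,u)$-instances reduce to $(k',a)$-instances at cost $\tO(ku/a^2+ka)$.
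\end{proposition}

We first fix the parameters. Let $\delta=e^{-k}$, $m=ka^2$ and $\theta=1-1/m$. For $v\ge k$ we have $1-\theta^v\ge1-e^{-1/a^2}\ge1/(2a^2)$. So Lemma~\ref{lem:poly} applies to $Y=\{1-\theta^v:v=1,2,\ldots\}$. Writing $Q(1-z)=\sum_{i=0}^Dc_iz^i$, and with the convention $0^0=1$, we obtain
\begin{equation}\label{eq:expsum}
\Big|Z_T(x)-\sum_{i=0}^Dc_i\,\theta^{\,i|x|_T}\Big|\le\frac\delta8\qquad\text{for all $x$ and $T$.}
\end{equation}
Here $D=\tO(ka)$, and $\sum_i|c_i|\le\Lambda:=2^D\|Q\|_1=e^{\tO(ka)}$. Define, in this order,
\begin{gather*}
\mu:=1+a^2\ln\frac{8n}\delta,\qquad \rho:=\frac Dm,\qquad \delta_1:=\frac\delta{8\Lambda},\qquad \mu_1:=2\rho\mu+\ln\frac8{\delta_1},\\
q:=\Big\lceil\log_2\frac{4e^{4\mu_1}}{\delta_1}\Big\rceil,\qquad \eta:=\frac{\delta_1}{16n^q},\qquad L:=6a^2\ln\frac e\eta,\qquad t':=2\rho L+\ln\frac{8n^q}{\delta_1\eta}.
\end{gather*}
These depend only on $n$, $k$ and $a$. We have $\mu=\tO(ka^2)$ and $\rho=\tO(1/a)$, and hence
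\begin{equation}\label{eq:sizes}
\ln\frac1{\delta_1},\ \mu_1,\ q,\ \ln\frac1\eta\ =\ \tO(ka),\qquad L=\tO(ka^3),\qquad t'=\tO(ka^2).
\end{equation}

\begin{algorithm}[ht]
\caption{$\mathsf{Reduce}(A,k,u,a)$}\label{alg:reduce}
\DontPrintSemicolon
Order $[n]$ uniformly at random. The \emph{head} of $x$ is the set of its first $s=\lceil ku/a^2\rceil$ nonzero coordinates, or all of them if there are fewer. Group the examples by head.\;
Split each group into $(q,L,\eta)$-stable cells, using Lemma~\ref{lem:stable} with $t=ku$ and $\lambda=a^2$. Choose a cell $G$ uniformly from all the cells.\;
Choose $i\in\{0,\ldots,D\}$ uniformly. Put each $j\in[n]$ in a set $B$ independently with probability $1-\theta^i$.\;
Choose a sequence $\tau$ of length less than $q$ uniformly, and let $U=\Gamma_G(\tau)\cap B$.\;
\Return{$U$ \textnormal{and} $\psi(x)=\ind[x\in G]\cdot x^\tau\cdot\ind[|x|_U\le t']$}
\end{algorithm}

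\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
We analyze Algorithm~\ref{alg:reduce}. It never reads the labels, so after negating them if necessary we may fix $T$ with $\E_A[rZ_T]\ge\delta$. In each step we condition on the success of the earlier steps.

\emph{Step 1: heads detect large intersections with $T$.}
Define
\[
b(x):=|x|_T\cdot\ind\big[\,|x|_T>\mu-1\text{ and the head of $x$ is disjoint from $T$}\,\big].
\]
Fix $x$ in the sample with $|x|_T>\mu-1$. If $|x|\le s$, its head meets $T$. Otherwise its head is a uniform $s$-subset of its support, and misses $T$ with probability at most
\[
\Big(1-\frac{|x|_T}{|x|}\Big)^s\le\exp\Big(-\frac{s(\mu-1)}{ku}\Big)\le\frac\delta{8n}.
\]
So $\E_Ab$ has mean at most $\delta/8$ over the random order. With probability at least $1/2$ it is at most $\delta/4$, and then $\E_A[rZ_T-b]\ge3\delta/4$.

\emph{Step 2: one cell keeps the correlation.}
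Let $K$ be the number of cells. There are at most $(n+1)^s$ groups, so Lemma~\ref{lem:stable} gives $\ln K=\tO(ku/a^2+1)$. Note that $rZ_T-b\le1$ pointwise. Hence the examples outside all cells contribute at most $\eta\le\delta/4$ to $\E_A[rZ_T-b]$. The cells with less than a $\delta/(4K)$ fraction of $A$ also contribute at most $\delta/4$ in total. So some cell $G$ satisfies
\[
|G|\ge\frac{\delta}{4K}|A|\qquad\text{and}\qquad\E_G[rZ_T-b]\ge\frac\delta4,
\]
and we choose it with probability $1/K$. The second inequality implies $\E_Gb\le1$. It also implies that $G$ contains a point with $Z_T(x)=1$, so the common head of $G$ is disjoint from $T$. Thus $|x|_T\le\mu-1+b(x)$ on $G$. Writing $p$ for the marginals of $G$, we conclude that
\begin{equation}\label{eq:cell}
\E_G[rZ_T]\ge\delta/4\qquad\text{and}\qquad p(T)\le\mu .
\end{equation}

\emph{Step 3: thinning the coordinates.}
By \eqref{eq:expsum} and \eqref{eq:cell}, some $i$ satisfies $|\E_G[r\,\theta^{\,i|x|_T}]|\ge\delta_1$, and we choose it with probability $1/(D+1)$. Each coordinate then enters $B$ with probability $1-\theta^i\le\rho$. We claim that, with probability at least $\delta_1/4$ over $B$, the following three statements hold.
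\begin{enumerate}
\item[(a)] $|\E_G[rZ_{T\cap B}]|\ge\delta_1/2$.
\item[(b)] $p(T\cap B)\le\mu_1$.
\item[(c)] $\Pr_G\big[\,|x|_{\Gamma_G(\tau)}\le L\text{ and }|x|_{\Gamma_G(\tau)\cap B}>t'\,\big]\le\eta$ for every $\tau$ of length less than $q$.
\end{enumerate}
For every $x$ we have $\E_B[Z_{T\cap B}(x)]=\theta^{\,i|x|_T}$. So the left side of (a) lies in $[0,1]$ and has mean at least $\delta_1$, and (a) holds with probability at least $\delta_1/2$. By \eqref{eq:chernoff} and \eqref{eq:cell}, (b) fails with probability at most $\delta_1/8$.

For (c), note that $\Gamma_G(\tau)$ does not depend on $B$. Fix $\tau$ and $x$ with $|x|_{\Gamma_G(\tau)}\le L$. By \eqref{eq:chernoff}, $|x|_{\Gamma_G(\tau)\cap B}$ exceeds $t'$ with probability at most $\delta_1\eta/(8n^q)$. Averaging over $x$, applying Markov's inequality, and summing over $\tau$ shows that (c) fails with probability at most $\delta_1/8$. This proves the claim.

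\emph{Step 4: sieving.}
Apply Lemma~\ref{lem:sieve} to the sample $G$ and the set $R=T\cap B$. By (b) and the choice of $q$, the error is at most $\delta_1/4$. By (a), one of the at most $n^q$ terms satisfies
\[
|\E_G[r\,x^\tau Z_{M_\tau}]|\ge\frac{\delta_1}{4n^q}=4\eta .
\]
We choose this $\tau$ with probability at least $n^{-q}$, and then $M_\tau\subseteq\Gamma_G(\tau)\cap B=U$. Stability of $G$ and (c) together give $\Pr_G[x^\tau=1\text{ and }|x|_U>t']\le2\eta$. Therefore
\[
|\E_G[r\,\psi\,Z_{M_\tau}]|\ge2\eta .
\]
It follows that $\E_A\psi\ge\eta\delta/(2K)$. Since $Z_{M_\tau}(x_U)=Z_{M_\tau}(x)$, it also follows that $Z_{M_\tau}$ has absolute correlation at least $2\eta$ on the reduced sample. Every point of that sample has at most $t'$ ones. It is thus a $(k',a)$-instance for
\[
k':=\big\lceil\max\{\ln(1/\eta),\,t'/a\}\big\rceil=\tO(ka).
\]

\emph{Cost.}
All four steps succeed with probability at least $\delta_1/(8K(D+1)n^q)$. By \eqref{eq:sizes}, this probability and $\E_A\psi$ are at least $\exp(-\tO(ku/a^2+ka))$. Lemma~\ref{lem:stable} gives the required bounds on the running time and the size of $\psi$.
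\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}\label{ssec:proof}

Let $\gamma_0=1/2$ and $\gamma_{i+1}=(1+\gamma_i)/(3+\gamma_i)$. We show by induction that, for each fixed $i$ and all $k\ge1$ and $u\in[n]$,
\begin{equation}\label{eq:induct}
\text{$(k,u)$-instances can be solved at cost $\tO(ku^{\gamma_i})$.}
\end{equation}
The case $i=0$ is Lemma~\ref{lem:base}. For the inductive step, recall that we may assume $k\le n$. Apply Proposition~\ref{prop:reduce} with $a=\lceil u^{1/(3+\gamma_i)}\rceil$, and solve the resulting $(k',a)$-instance by \eqref{eq:induct}. The total cost is
\[
\tO\big(ku/a^2+ka+k'a^{\gamma_i}\big)=\tO\big(ku/a^2+ka^{1+\gamma_i}\big)=\tO(ku^{\gamma_{i+1}}).
\]

Now combine \eqref{eq:induct} with Lemma~\ref{lem:sparsify}, taking $u=\lceil n^{1/(1+\gamma_i)}\rceil$. This solves $k$-instances at cost $\tO(kn^{\alpha_i})$, where $\alpha_i=\gamma_i/(1+\gamma_i)$. The map $\gamma\mapsto(1+\gamma)/(3+\gamma)$ is a contraction of $[0,1]$ with fixed point $\sqrt2-1$. Hence $\alpha_i\to1-1/\sqrt2$. Choose a constant $i$ with $\alpha_i<\alpha$. The factor $n^{\alpha-\alpha_i}$ absorbs the powers of $\log n$.\qed

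\section{Omnipredictors and DNF Learning}\label{sec:apps}

Section~\ref{ssec:mc} turns Theorem~\ref{thm:search} into a multicalibration algorithm by standard arguments. Section~\ref{ssec:cor} derives the applications. Throughout, $\eps,\zeta\in(0,1/2]$.

\subsection{Finite-sample multicalibration}\label{ssec:mc}

\begin{lemma}[Weak learner]\label{lem:weak}
There are an integer $W=(1/\eps)^{O(n^\alpha)}$ and an algorithm with the following guarantee. It takes i.i.d.\ draws $(x,r)$ from any distribution on $\cube\times[-1,1]$ and runs in time $\poly(W,\log(1/\zeta))$. With probability at least $1-\zeta$, it either returns a sign $\varsigma$ and a circuit $\phi$ of size at most $W$ with $\varsigma\,\E[r\phi]\ge1/W$, or correctly reports that $|\E[rg]|\le\eps$ for every conjunction $g$.
\end{lemma}
\begin{proof}
Replace $x$ by $(x,1-x)\in\{0,1\}^{2n}$, so that every conjunction is some $Z_T$. Let $k=\lceil\ln(2/\eps)\rceil$, and let $C=O(kn^\alpha)$ be the cost in Theorem~\ref{thm:search}. Increase $C$, if needed, so that $C\ge k$ and $e^C\ge10n$. There are $\exp(O(Ce^C))$ circuits of size at most $e^C$, and they include all the $Z_T$. By Hoeffding's inequality, a sample $A$ of size $e^{O(C)}\log(1/\zeta)$ estimates all their correlations to within $e^{-C}/2$, except with probability $\zeta/2$.

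Run the solver on $A$ independently $\lceil e^C\ln(2/\zeta)\rceil$ times. If some output has size at most $e^C$ and absolute empirical correlation at least $e^{-C}$, return it with the sign of that correlation. This meets the guarantee for $W=2\lceil e^C\rceil$. Otherwise, make the report. If some conjunction has $|\E[rg]|>\eps$, then $A$ is a $k$-instance, and all runs fail with probability at most $\zeta/2$.
\end{proof}

\begin{theorem}\label{thm:mc}
Let $\alpha>1-1/\sqrt2$ be a constant. There is an algorithm that, given i.i.d.\ samples from any distribution $\calD$ on $\cube\times\{0,1\}$, runs in time $(1/\eps)^{O(n^\alpha)}\poly(\log(1/\zeta))$, and with probability at least $1-\zeta$ outputs a circuit computing an $\eps$-multicalibrated predictor.
\end{theorem}
\begin{proof}
We use the boosting procedure of \cite{HKRR18}. Let $J=\lceil2/\eps\rceil$ and $\eps'=\eps/(2J+2)$, and let $W$ be given by Lemma~\ref{lem:weak} for accuracy $\eps'$. Maintain a function $f:\cube\to[0,1]$, initially zero, and its rounding $p=\lfloor Jf\rfloor/J$. For each of the $J+1$ possible values $v$ of $p$, run the weak learner on fresh examples with labels
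\[
r_v=(y-f(x))\,\ind[p(x)=v].
\]
If some call returns $(\varsigma,\phi)$, add $\varsigma\,\phi(x)\ind[p(x)=v]/W$ to $f$, clip the result to $[0,1]$, and start a new round. If no call returns a circuit, output $p$.

Suppose that all calls succeed. Each update lowers $\E[(y-f)^2]$ by at least $2/W^2-1/W^2$, so there are at most $W^2$ updates. We may therefore stop after $W^2+1$ rounds, and give each call failure probability $\zeta/((J+1)(W^2+1))$. The values of $f$ are multiples of $1/W$, and each update adds $\poly(W,J)$ gates to its circuit. This gives the running time. At termination, for every conjunction $g$,
\[
\sum_v\big|\E[(y-v)\,g\,\ind[p=v]]\big|\le\sum_v|\E[r_vg]|+\E|f-p|\le(J+1)\eps'+\frac1J\le\eps .\qedhere
\]
\end{proof}

\subsection{Applications}\label{ssec:cor}

Each statement below holds for every distribution of $x$, with probability at least $1-\zeta$. We omit the factor $\poly(\log(1/\zeta))$ from the running times. The bounds $2^{O(n^{0.293})}$ in the introduction follow by taking $\alpha=0.2929$.

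\begin{corollary}[Omniprediction and agnostic learning]\label{cor:omni}
In time $(s/\eps)^{O(n^\alpha)}$ one can learn a predictor $p$ satisfying \eqref{eq:omni} for every loss $\ell:\Omega\times\{0,1\}\to[0,1]$ and every decision tree $c:\cube\to\Omega$ with at most $s$ leaves. In particular, the classification error of $\ind[p\ge1/2]$ exceeds that of the best such tree by at most $\eps$. Conjunctions, disjunctions and decision lists are covered by $s=n+1$.
\end{corollary}
\begin{proof}
The leaves of $c$ are conjunctions, and $\partial\ell\circ c$ takes a constant value in $[-1,1]$ on each. So $\|\partial\ell\circ c\|_\wedge\le s$. Apply Theorem~\ref{thm:mc} with accuracy $\eps/(s+1)$, and Lemma~\ref{lem:omni} with $f=\partial\ell\circ c$. For the zero-one loss we may take $\kappa_\ell(v)=\ind[v\ge1/2]$.
\end{proof}

\begin{corollary}[DNF]\label{cor:dnf}
Suppose $y=g_1(x)\vee\dots\vee g_s(x)$ for unknown conjunctions $g_1,\ldots,g_s$. In time $(s/\eps)^{O(n^\alpha)}$ one can learn a classifier with error at most $\eps$.
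\end{corollary}
\begin{proof}
Let $p$ be $\eps'$-multicalibrated for $\eps'=\eps/(4s+2)$. Checking the cases $y=0$ and $y=1$ shows that
\[
y(1-p)\le\sum_{i=1}^sg_i\cdot(y-p)\qquad\text{and}\qquad|y-p|=2y(1-p)-(y-p).
\]
Taking expectations gives $\E|y-p|\le(2s+1)\eps'=\eps/2$. The classifier $\ind[p\ge1/2]$ errs only when $|y-p|\ge1/2$, which has probability at most $\eps$.
\end{proof}

For $\beta\ge1$, call a link $\sigma:[0,\infty)\to[0,1]$ \emph{$\beta$-saturating} if $\sigma(t)=\bar\sigma(e^{-t})$ for a $\beta$-Lipschitz function $\bar\sigma:[0,1]\to[0,1]$. The noisy-OR link $1-e^{-t}$, the link $\tanh t$, and the ramp $\min\{t,1\}$ are all $O(1)$-saturating. Monotonicity is not required.

\begin{corollary}[SIMs with nonnegative weights]\label{cor:sim}
In time $2^{O(\beta n^\alpha/\eps)}$ one can learn a predictor satisfying \eqref{eq:omni} for every loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ that is $2$-Lipschitz in its first argument, and every comparator $c(x)=\sigma(w\cdot x)$ with $w\in\R^n_{\ge0}$ and $\sigma$ $\beta$-saturating.
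\end{corollary}
\begin{proof}
The function $\partial\ell\circ\bar\sigma$ is $4\beta$-Lipschitz on $[0,1]$. By Jackson's theorem \cite{Che66}, it is uniformly within $\eps/2$ of a polynomial $P$ of degree $O(\beta/\eps)$. Since $|P|\le2$ on $[0,1]$, its coefficients in the shifted Chebyshev basis are at most $4$ in absolute value, and so $\|P\|_1\le2^{O(\beta/\eps)}$.

For an integer $i\ge0$, let $T$ contain each $j$ independently with probability $1-e^{-iw_j}$. Then $e^{-i\,w\cdot x}=\E_T[Z_T(x)]$, which is a convex combination of conjunctions. Hence $f(x):=P(e^{-w\cdot x})$ satisfies $\|f\|_\wedge\le2^{O(\beta/\eps)}$ and $\|f-\partial\ell\circ c\|_\infty\le\eps/2$. Apply Theorem~\ref{thm:mc} with accuracy $2^{-\Theta(\beta/\eps)}$, and then Lemma~\ref{lem:omni}.
\end{proof}

\section{Limitations and Open Questions}

Our running times are subexponential, and our hypotheses are general circuits of subexponential size. We have no evidence that $1-1/\sqrt2$ is the right exponent. In the notation of Section~\ref{ssec:overview}, the thinning step alone costs $\sqrt\lambda=\sqrt n/C$, so improving only the treatment of the deferred instance cannot bring this scheme below $n^{1/4}$. We leave open whether DNF can be learned in time $2^{n^{o(1)}}$. The sieve also relies on the nonnegativity of the counts $|x|_T$, and we do not know how to extend Corollary~\ref{cor:sim} to weights of both signs.

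\end{document}
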